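\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\hypersetup{hidelinks}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[total={6in,8in}]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\CA}{CA}

\begin{document}

\title{Sharp Thresholds for Max-Plus Compressed Sensing of Bounded Signals with Application to Order Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many nonadaptive max-plus measurements are needed to recover a vector of length $n$ with $k$ finite entries, all lying in a known bounded interval. For a uniformly random support and $k\to\infty$, exact recovery has the sharp threshold $(1/n+\pi^2/(6k\ln k))^{-1}$, optimized over all matrices and decoders. When $k\ln k=o(n)$, this is asymptotic to $(6/\pi^2)k\ln k$, and the sparsest solution of a suitably designed max-plus equation attains it, in polynomial time and stably under bounded noise. In the same random model, with $k=o(n)$, we find the optimal limiting fraction of entries that can be recovered from $\mu k$ measurements. Recovering every such vector up to $\alpha k$ errors, for fixed $0<\alpha<1$, takes $\Theta(k\ln(n/k))$ measurements when $C_\alpha\ln\ln n\le k\le n/2$. Finally, for fixed $k\ge3$, exact recovery of every vector has the same asymptotic constants as binary covering arrays. This gives a converse to Spencer's upper bound on the order dimension of two levels of the Boolean lattice.
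\end{abstract}

\section{Introduction}
Compressed sensing rests on a count: a vector of length $n$ with $k$ nonzero entries can be reconstructed stably from about $k\ln(n/k)$ linear measurements~\cite{Dono06,CRT06}. For random matrices, the transition from failure to success is known precisely, both for typical vectors and for all vectors at once~\cite{DoTa09}.

In max-plus algebra~\cite{Cuni79,Butk10}, a measurement of $\bx$ has the form $\max_j(a_j+x_j)$, and a vector is sparse when most of its entries equal $-\infty$. Tsiamis and Maragos~\cite{TsMa19} introduced this notion, proved that finding the sparsest solution of a max-plus equation is $\mathcal{NP}$-hard, and gave conditions under which that solution is the original signal. Tsilivis, Tsiamis and Maragos~\cite{TTM20}, motivated by compressed sensing, developed greedy methods for sparse approximate solutions and applied them to convex regression. These works take the matrix as given. Here we ask how many rows it must have, when the finite entries of the signal lie in a known bounded interval.

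The question has relatives in two other areas. The first is group testing. Tropical group testing~\cite{WGV23,PJA24} uses min-plus measurements to model pooled PCR tests. In cascaded group testing~\cite{MKB24,MKJ26}, each test orders the items and reports the first defective one. A max-plus measurement can simulate such a test, so independent random orders recover a typical vector from about $k\ln k$ measurements, by coupon collecting. The second area is order dimension. We shall see that exact recovery of all vectors is equivalent to Dushnik's problem on suitable permutations~\cite{Dush50}. For that problem, Spencer~\cite{Spen71} proved an upper bound $O(k2^k\ln\ln n)$ using covering arrays, and F\"uredi and Kahn~\cite{FuKa86} proved a bound of about $k^2\ln(en/k)$. Kierstead~\cite{Kier96} gave lower bounds of order $2^k\ln\ln n$ for small $k$, and of order $k^2\ln n/\ln k$ for larger $k$ up to about $\sqrt n$. Ho\c{s}ten and Morris~\cite{HoMo99} solved the case $k=3$ exactly.

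Our results concern nonadaptive measurements of signals with a known bounded range, and every lower bound holds for all matrices and all decoders.
a) For a random signal with $k\to\infty$ and $k=o(n)$, we determine the smallest possible limiting fraction of entries lost with $\mu k$ measurements (Theorem~\ref{thm:curve}). It decays as $e^{-\pi^2\mu/6}$, whereas independent random orders lose $e^{-\mu}$.
b) For a random signal with $k\to\infty$ and any $n\ge k$, we prove that exact recovery has the sharp threshold $(1/n+\pi^2/(6k\ln k))^{-1}$ (Theorem~\ref{thm:threshold}).
c) We construct random matrices with $(6/\pi^2+\epsilon)k\ln k$ rows for which, given any support of size at most $k$, the sparsest solution recovers the signal under bounded noise with high probability, and a greedy algorithm finds it (Theorem~\ref{thm:sparsest}).
d) For fixed $0<\alpha<1$ and $C_\alpha\ln\ln n\le k\le n/2$, we show that recovering all signals up to $\alpha k$ errors takes $\Theta(k\ln(n/k))$ measurements (Theorem~\ref{thm:uniform}). The logarithm is needed even with exact real arithmetic, where $2k$ linear measurements would suffice.
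e) We prove a converse to Spencer's construction (Theorem~\ref{thm:exact}). For each fixed $k\ge3$, it identifies the asymptotic constants of Dushnik's problem with those of covering arrays.

\section{Background Concepts}
Maximum and minimum are written $\vee$ and $\wedge$, and an empty maximum is $-\infty$. Vectors and matrices are in boldface, $\bA=[a_{ij}]$ has $m$ rows and $n$ columns, and $\bA_j$ is its $j$-th column. We set $J=\{1,\ldots,n\}$ and $\zeta=\pi^2/6$.

\subsection{Max-plus algebra}
Let $\Rmax=\mathbb{R}\cup\{-\infty\}$. For $\bA\in\Rmax^{m\times n}$ and $\bx\in\Rmax^n$, define
\[
[\bA\boxplus\bx]_i=\bigvee_{j\in J}(a_{ij}+x_j),\qquad \supp(\bx)=\{j: x_j\ne-\infty\}.
\]
If every column of $\bA$ has a finite entry, the \emph{principal solution} associated with $\bb\in\Rmax^m$ is
\begin{equation}\label{eq:principal}
\hat x_j=\bigwedge_{i:\,a_{ij}\ne-\infty}(b_i-a_{ij}).
\end{equation}
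The inequality $\bA\boxplus\bz\le\bb$ holds exactly when $\bz\le\hat{\bx}$.

\subsection{Signals, decoders and hidden entries}
After shifting and scaling, the known range of the signal is $[0,1]$. For $S\subseteq J$, let $X(S)$ be the set of vectors with support $S$ and finite entries in $[0,1]$, and let $X_k=\bigcup_{|S|\le k}X(S)$. The \emph{random signal} has a uniformly random support $S$ of size $k$ and entries $x_j=\xi_j$ on $S$, where $\xi_1,\ldots,\xi_n$ are uniform on $[0,1]$ and all choices are independent. A \emph{decoder} is a Borel map $\Rmax^m\to\Rmax^n$. It \emph{errs at $j$} if the $j$-th entry of its output on $\bA\boxplus\bx$ differs from $x_j$.

\begin{definition}
An index $j$ is \emph{dominated} by $V\subseteq J$ if $\bA_j\le\bigvee_{s\in V}\bA_s$. An index $j\in S$ is \emph{hidden} in $S$ if it is dominated by $S\setminus\{j\}$. Otherwise some row $i$ satisfies $a_{ij}>\bigvee_{s\in S\setminus\{j\}}a_{is}$, and we call such a row \emph{private} to $j$ in $S$.
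\end{definition}

An index hidden in $S$ is hidden in every superset of $S$. In each row we order the columns linearly by their entries, breaking ties arbitrarily, and the word \emph{above} refers to this order. The \emph{rank matrix} of $\bA$ replaces the entries of each row, from lowest to highest, by $2,4,\ldots,2n$.

\begin{lemma}\textbf{(Errors and hidden indices)}\label{lem:basic}
Let $\bA\in\Rmax^{m\times n}$.
\begin{enumerate}
\item[(i)] The rank matrix of $\bA$ has a decoder which, for all $S$ and $\bx\in X(S)$, errs only at indices hidden in $S$ with respect to $\bA$.
\item[(ii)] On the random signal, any decoder for $\bA$ almost surely errs at every index hidden in $S$ with respect to the matrix $[a_{ij}+\xi_j]$.
\item[(iii)] If $H\cap V=\emptyset$ and $V$ dominates every index in $H$, then for any decoder for $\bA$ there is $\bx\in X(V\cup H)$ on which it errs at every index in $H$.
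\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $j$ is the highest element of $S$ in some row, and its entry in the rank matrix is $2r$. The measurement is then $2r+x_j\in[2r,2r+1]$, which reveals $j$ and $x_j$. The decoder outputs all revealed values, and $-\infty$ elsewhere.

(ii) Fix $S$, an index $j\in S$, and all $\xi_s$ with $s\ne j$. All values of $\xi_j$ for which $j$ is hidden give the same measurements. The decoder is correct at $j$ for at most one of them.

(iii) Put $x_s=1$ on $V$. The measurements do not depend on the values in $[0,1]$ assigned on $H$, so we can choose these to differ from the output.
\end{proof}

\subsection{Random subsets}
The constant $\zeta$ enters through the function
\[
\phi(u)=-\ln(1-e^{-u})=\sum_{r\ge1}\frac{e^{-ru}}{r},\qquad \phi(0)=\infty .
\]
It is decreasing, it is its own inverse on $(0,\infty)$, and $\int_0^\infty\phi=\sum_{r\ge1} r^{-2}=\zeta$.

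A \emph{$p$-random} subset $R$ of a finite set contains each element independently with probability $p$. Harris' inequality~\cite{Harr60} states that the probability of an intersection of increasing events is at least the product of their probabilities. Since $1-(1-p)^r\ge e^{-\phi(pr)}$, it gives
\begin{equation}\label{eq:harris}
\Pr(R\text{ meets each of }U_1,\ldots,U_t)\ge\exp\Big(-\sum_{i=1}^t\phi(p|U_i|)\Big).
\end{equation}
We also use a standard coupling. If $\mathbb{E}|R|\le k-k^{2/3}$, then $|R|\le k-1$ with probability at least $1-k^{-1/3}$, by Chebyshev's inequality. On that event, adding random elements extends $R$ to a uniformly random set of size $k-1$ or $k$.

\section{Recovery of typical sparse vectors}\label{sec:typical}
Throughout this section, asymptotic notation refers to $k\to\infty$. The use of correlation inequalities to find hidden items comes from group testing~\cite{Aldr19,CGHL21,BPS22}. In the max-plus setting, each position in a row gives its column a different chance of being seen, and the problem is to share these positions optimally among the columns.

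\subsection{The optimal fraction of recovered entries}
The average of $\phi$ over $(0,\theta)$ decreases continuously from $\infty$ to $0$ as $\theta$ grows. Thus, for each $\mu>0$, the first equation below has a unique solution $\theta>0$, and the second defines $D(\mu)$:
\begin{equation}\label{eq:curve}
\theta=\mu\int_0^\theta\phi(t)\,dt,\qquad
D(\mu)=e^{-\theta}-\mu\int_\theta^\infty e^{-t}\phi(t)\,dt .
\end{equation}
The \emph{intensity} of a measure on finite tuples of reals assigns to each set the integral of the number of coordinates lying in that set. The next lemma relies on the known fact that decreasing densities admit perfect bin packings~\cite{Loul84,CoLu91}. We include its short proof.

\begin{lemma}\textbf{(Packing)}\label{lem:packing}
There is a random finite tuple $(w_1,\ldots,w_r)$ of positive numbers whose intensity $\nu$ satisfies $\nu[w,\infty)=\mu\phi(w)$ for all $w>0$, and which either has sum $\theta$ or consists of one number larger than $\theta$. It satisfies $\mathbb{E}\,e^{-(w_1+\cdots+w_r)}=D(\mu)$.
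\end{lemma}
\begin{proof}
For every $r\ge2$ there are $r$ random variables, each uniform on $[0,1]$, with sum $r/2$. For $r=2$ take $U$ and $1-U$. For $r=3$ take $U$, $U'=(U+\frac12)\bmod1$ and $\frac32-U-U'$. Concatenating these handles all other $r$.

Let $0<b\le\theta$, and let $r\ge2$ be the least integer with $\theta/r<b$. Then $b\le\theta/(r-1)\le2\theta/r$, so $b'=2\theta/r-b$ lies in $[0,\theta/r)$. The interval $(b',b)$ is centered at $\theta/r$. By the previous paragraph, Lebesgue measure on it is the intensity of a measure on $r$-tuples with sum $\theta$. If $b'>0$, repeat with $b'$ in place of $b$. The integer $r$ increases at each repetition, so these intervals exhaust $(0,b)$ up to a null set.

The required measure $\nu$ has the decreasing density $\mu/(e^w-1)$. Its restriction to $(0,\theta]$ is therefore a mixture of Lebesgue measures on intervals $(0,b)$, and hence is the intensity of a measure on tuples with sum $\theta$. That measure has mass $\theta^{-1}\int_0^\theta w\,d\nu$. Add the singletons $w>\theta$, weighted by $\nu$. The total mass is
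\[
\frac1\theta\int(w\wedge\theta)\,d\nu=\frac\mu\theta\int_0^\theta\phi=1 .
\]
Finally, the stated expectation equals $e^{-\theta}-\int_\theta^\infty(e^{-\theta}-e^{-w})\,d\nu$, which is $D(\mu)$ by Fubini's theorem.
\end{proof}

\begin{theorem}\label{thm:curve}
Let $k\to\infty$, $n/k\to\infty$ and $m/k\to\mu\in(0,\infty)$. The infimum, over all $\bA\in\Rmax^{m\times n}$ and all decoders, of the expected number of errors on the random signal is $(D(\mu)+o(1))k$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} By Lemma~\ref{lem:basic}(ii), after conditioning on $\xi$ it suffices to bound the expected number of hidden indices, uniformly over all matrices. Let $r_{ij}$ be the number of columns above $j$ in row $i$, and put
\[
p=\frac{k-k^{2/3}}{n},\qquad W_j=\sum_{i=1}^m\phi(pr_{ij}).
\]
Given $j\in S$, couple $S\setminus\{j\}$ with a $p$-random subset of $J\setminus\{j\}$. By~\eqref{eq:harris}, the expected fraction of $S$ that is not hidden is at most $n^{-1}\sum_j(1-e^{-W_j})+o(1)$.

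Define
\[
g(w)=\int_0^w e^{-(t\vee\theta)}\,dt,\qquad a=\int_0^\theta(e^{-t}-e^{-\theta})\,dt=1-(1+\theta)e^{-\theta}.
\]
Then $1-e^{-w}\le a+g(w)$ and $g(w)\le1$ on $[0,\infty]$. The function $g$ is concave and increasing with $g(0)=0$, so it is subadditive. In each row, the numbers $r_{ij}$ are distinct. Therefore
\[
\frac1n\sum_j(1-e^{-W_j})\le a+\frac mn\sum_{r\ge0}g(\phi(pr))
\le a+\frac mn+\frac m{np}\int_0^\infty g(\phi(u))\,du .
\]
Since $\phi$ is its own inverse, the last integral equals $\int_0^\infty e^{-(t\vee\theta)}\phi(t)\,dt$. By~\eqref{eq:curve}, the right-hand side tends to
\[
a+\theta e^{-\theta}+\mu\int_\theta^\infty e^{-t}\phi(t)\,dt=1-D(\mu).
\]

\emph{Upper bound.} For each column, independently draw a tuple as in Lemma~\ref{lem:packing}, and place each of its numbers in an independent uniformly random row. Let $a_{ij}$ be the largest number placed in position $(i,j)$, or $-\infty$ if there is none.

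Fix $S$ and $j\in S$, and condition on the tuple $(w_1,\ldots,w_r)$ of column $j$. Its rows $i_1,\ldots,i_r$ are distinct with probability $1-o(1)$; condition on such rows. Say that another column \emph{blocks} $l$ if it places a number at least $w_l$ in row $i_l$. Any tuple has at most $1\vee(\theta/\min_lw_l)$ numbers that are at least $\min_lw_l$. Hence, for $\Lambda\subseteq\{1,\ldots,r\}$, a given column blocks some $l\in\Lambda$ with probability
\[
\frac\mu m\sum_{l\in\Lambda}\phi(w_l)+O(m^{-2}).
\]
The other $k-1$ columns of $S$ are independent. So the probability that no $l\in\Lambda$ is blocked tends to $\prod_{l\in\Lambda}e^{-\phi(w_l)}=\prod_{l\in\Lambda}(1-e^{-w_l})$. By inclusion--exclusion, the probability that every $l$ is blocked, which means that $j$ is hidden, tends to $\prod_le^{-w_l}$.

By dominated convergence, the expected fraction of hidden indices tends to $D(\mu)$. Some realization of $\bA$ does at least as well on average over $S$, and Lemma~\ref{lem:basic}(i) applies to it.
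\end{proof}

\begin{example}
For $\mu=1,2,3$, equation~\eqref{eq:curve} gives $D(\mu)\approx0.218,\ 0.039,\ 0.007$. Independent uniformly random orders hide a fraction $(1-1/k)^m\to e^{-\mu}\approx0.368,\ 0.135,\ 0.050$. As $\mu\to\infty$, we have $\theta=\zeta\mu-o(1)$ and $D(\mu)\sim e^{-\zeta\mu}$.
\end{example}

\subsection{The threshold for exact recovery}
For exact recovery we need a matrix in which a given index is hidden with probability $o(1/k)$. We give every column the same number of entries at each of several levels. With one level, this is the constant column weight idea of group testing~\cite{JAS19}.

Fix $\delta\in(0,1/4)$. Since $\int_0^\infty\phi=\zeta$, we can choose $\gamma\in(0,\delta]$ and an integer $K$ with
\begin{equation}\label{eq:riemann}
\gamma\sum_{l=1}^K\phi(\gamma l)>(1-\delta)\zeta .
\end{equation}
Set
\[
q=\lceil k/\gamma\rceil,\qquad B=\Big\lceil\frac{\gamma\ln k}{(1-4\delta)\zeta}\Big\rceil,\qquad\tau=\lfloor\delta B\rfloor+1 .
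\]

\begin{definition}
The \emph{layered matrix} for sparsity $k$, with integer resolution $L\ge1$, has $B$ blocks of $q$ rows. For each column, each block and each level $l\in\{1,\ldots,K\}$, make a \emph{draw}: choose a uniformly random row of the block and a value $6((K-l)L+u)$, with $u$ uniform in $\{1,\ldots,L\}$. All choices are independent. Each entry is the largest value drawn for its position, or $-\infty$ if there is none.
\end{definition}

Smaller levels have strictly larger values, and the number of rows is
\begin{equation}\label{eq:rows}
qB=(1+o(1))\frac{k\ln k}{(1-4\delta)\zeta}.
\end{equation}

\begin{lemma}\textbf{(Many private rows)}\label{lem:private}
Let $k$ be sufficiently large in terms of $\delta$. For any $L$ and any fixed set $S$ of at most $k$ columns of the layered matrix, with probability at least $1-k^{-\delta}$ every $j\in S$ has at least $\tau$ private rows in $S$.
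\end{lemma}
\begin{proof}
Adding independent columns only destroys private rows, so assume $|S|=k$. Fix $j\in S$ and a block. Call level $l$ \emph{free} if no other column of $S$ makes a draw of level at most $l$ in the row that $j$ draws at level $l$. A free level gives a private row.

The $K$ rows drawn by $j$ are distinct with probability $1-o(1)$. Given this, all levels in a set $\Lambda$ are free with probability
\[
\prod_{l'=1}^K\Big(1-\frac{|\{l\in\Lambda:l\ge l'\}|}{q}\Big)^{k-1}\longrightarrow\prod_{l\in\Lambda}e^{-\gamma l}.
\]
By inclusion--exclusion, the probability $\rho$ that no level is free tends to $\prod_{l=1}^K(1-e^{-\gamma l})$. For large $k$, \eqref{eq:riemann} gives $\rho\le e^{-(1-\delta)\zeta/\gamma}$.

If $j$ has fewer than $\tau$ private rows, at least $(1-\delta)B$ blocks have no free level. The blocks are independent and $\ln2\le\delta\zeta/\gamma$, so this has probability at most
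\[
2^B\rho^{(1-\delta)B}\le e^{-(1-3\delta)\zeta B/\gamma}\le k^{-(1-3\delta)/(1-4\delta)}\le k^{-1-\delta}.
\]
A union bound over $j\in S$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:threshold}
Fix $\epsilon\in(0,1)$, let $k\to\infty$ with any $n=n(k)\ge k$, and put
\[
m^*=\Big(\frac1n+\frac{\pi^2}{6k\ln k}\Big)^{-1}.
\]
\begin{enumerate}
\item[(a)] There are a matrix with at most $(1+\epsilon)m^*$ rows and a decoder which, for a $1-o(1)$ fraction of the sets $S$ of size $k$, recover every $\bx\in X(S)$ exactly.
\item[(b)] For every matrix with at most $(1-\epsilon)m^*$ rows and every decoder, the random signal is recovered exactly with probability $o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $n\le(1+\epsilon)m^*$, measure each entry separately. Otherwise $\beta=1-m^*/n$ is at least $\epsilon/(1+\epsilon)$, and the definition of $m^*$ gives $m^*=\beta k\ln k/\zeta$. Put $k'=\lceil\beta k+k^{2/3}\rceil$ and choose $\delta$ with $(1-4\delta)^{-1}<1+\epsilon$. By~\eqref{eq:rows}, for large $k$ the layered matrix for sparsity $k'$ has $m$ rows, where $m^*\le m\le(1+\epsilon)m^*<n$.

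Use that matrix, with $L=1$, on the last $n-m$ columns. For $i\le m$, give column $i$ the strictly largest entry of row $i$, and $-\infty$ elsewhere. These first $m$ indices are never hidden.

Let $S'=S\setminus\{1,\ldots,m\}$. Its size has mean at most $\beta k$ and variance at most $k$, so $|S'|\le k'$ with probability $1-o(1)$. By Lemma~\ref{lem:private}, with probability $1-o(1)$ each $j\in S'$ has at least $\tau=\Omega(\ln k)$ private rows in $S'$. Such a row $i$ remains private in $S$ unless $i\in S$. Given $S'$ and the matrix, $S\setminus S'$ is a uniformly random subset of $\{1,\ldots,m\}$ of a fixed size at most $k$. It contains $\tau$ specified indices with probability at most $(k/m)^\tau=o(1/k)$, because $k/m\to0$. Thus $S$ has no hidden index with probability $1-o(1)$. Fix a realization of the matrix that does at least as well, and apply Lemma~\ref{lem:basic}(i).

(b) By Lemma~\ref{lem:basic}(ii), it suffices to show that $S$ contains a hidden index with probability $1-o(1)$, uniformly over matrices with $m\le(1-\epsilon)m^*$ rows. As in~\cite{CGHL21}, we first reduce the number of columns and then extract independent events.

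Let $N=n\wedge\lceil k\ln^2k\rceil$. Generate $S$ as a random $k$-subset of a random $N$-subset of $J$. Condition on the latter and discard the other columns. Since $m\le k\ln k$,
\begin{equation}\label{eq:budget}
\frac mN+\frac{\zeta m}{k\ln k}\le1-\epsilon+o(1).
\end{equation}
Let $p=(k-k^{2/3})/N$. By the coupling, it is enough to find a hidden index in a $p$-random set $R$ of columns.

Put $h=\lceil3p^{-1}\ln k\rceil=O(\ln^3k)$, and call the $h$ highest columns of a row its \emph{head}. With probability at least $1-mk^{-3}$, the set $R$ meets every head. Let $I_j$ be the set of rows whose head contains $j$. Call $j$ \emph{light} if $|I_j|\le h\ln k$. Since $\sum_j|I_j|=mh$, all but at most $m/\ln k=o(N)$ columns are light.

For light $j$ and $i\in I_j$, let $r_{ij}$ be the number of light columns above $j$ in row $i$, and put $W_j=\sum_{i\in I_j}\phi(pr_{ij})$. Within a row, these numbers $r_{ij}$ are distinct. So at most $m$ of the $W_j$ are infinite, and the finite ones have sum at most $m\sum_{r\ge1}\phi(pr)\le m\zeta/p$. By~\eqref{eq:budget}, the number of light $j$ with $W_j>(1-\epsilon/2)\ln k$ is at most
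\[
m+\frac{m\zeta}{p(1-\epsilon/2)\ln k}\le\frac{1-\epsilon+o(1)}{1-\epsilon/2}\,N\le\Big(1-\frac\epsilon2+o(1)\Big)N .
\]
Call the remaining light columns \emph{good}. For large $k$ there are at least $\epsilon N/3$ of them.

For good $j$, let $E_j$ be the event that $j\in R$ and that, in every row of $I_j$, some light column above $j$ belongs to $R$. By~\eqref{eq:harris}, $\Pr(E_j)\ge pk^{-1+\epsilon/2}$. If $E_j$ occurs and $R$ meets every head, then $j$ is hidden in $R$.

The event $E_j$ depends only on $R\cap U_j$, where $U_j$ consists of $j$ and the light columns sharing a head with it. With $\Delta=1+h^2\ln k$, each $U_j$ has at most $\Delta$ elements, and each light column belongs to at most $\Delta$ of these sets. We can therefore greedily choose at least $\epsilon N/(3\Delta^2)$ good columns with disjoint sets $U_j$. Their events are independent, and the probability that none occurs is at most
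\[
\exp\Big(-\frac{\epsilon Np}{3\Delta^2}\,k^{-1+\epsilon/2}\Big)=\exp\big(-k^{\epsilon/2-o(1)}\big)=o(1).\qedhere
\]
\end{proof}

If $k\ln k=o(n)$, then $m^*\sim(6/\pi^2)k\ln k$, however large $n$ is. If $n=o(k\ln k)$, then $m^*\sim n$. In particular, exact recovery allows no asymptotic compression when $k$ is proportional to $n$, in contrast with linear measurements.

\subsection{Recovery by the sparsest solution}
The decoder used so far reads the support from a matrix with entries as large as $2n$. We now show that minimizing the support also works, in the presence of noise and with much smaller entries. Suppose that $\bb=\bA\boxplus\bx+\mathbf{e}$, where $\mathbf{e}\in\mathbb{R}^m$ and $\|\mathbf{e}\|_\infty\le\eta$. Consider the $\ell_\infty$ problem of~\cite{TTM20}, written so as to allow infinite entries:
\begin{equation}\label{eq:sparsest}
\min_{\bz\in\Rmax^n}|\supp(\bz)|\qquad\text{s.t.}\qquad\bb-\eta\le\bA\boxplus\bz\le\bb+\eta .
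\end{equation}
Define
\[
I=\{i:b_i\ne-\infty\},\qquad C_j=\{i\in I:a_{ij}+\hat x_j\ge b_i-2\eta\}.
\]
A feasible $\bz$ satisfies $\bz\le\hat{\bx}+\eta$. So, if $j$ attains the maximum in $[\bA\boxplus\bz]_i$ for some $i\in I$, then $i\in C_j$. The sets $C_j$ with $j\in\supp(\bz)$ therefore cover $I$. Conversely, if the sets indexed by $T$ cover $I$, the vector equal to $\hat{\bx}+\eta$ on $T$ and $-\infty$ elsewhere is feasible. As in the noiseless case~\cite{TsMa19}, we obtain a set cover problem. Algorithm~\ref{alg:greedy} is the usual greedy method for it.

\begin{algorithm}
\SetKwInOut{Input}{Input}
\Input{$\bA,\bb,\eta$ for which problem~\eqref{eq:sparsest} is feasible}
Compute $\hat{\bx}$ from~\eqref{eq:principal} and the sets $C_j$\\
Set $T=\emptyset$ and $U=I$\\
\While{$U\ne\emptyset$}{
Choose $j$ maximizing $|C_j\cap U|$\\
$T=T\cup\{j\}$, \ $U=U\setminus C_j$
}
\textbf{return} $\bz$, where $z_j=\hat x_j+\eta$ for $j\in T$ and $z_j=-\infty$ otherwise
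\caption{Greedy recovery}\label{alg:greedy}
\end{algorithm}

\begin{theorem}\label{thm:sparsest}
For each $\epsilon>0$ there are $\delta,C>0$ with the following property. For all sufficiently large $k$ and all $n\ge k$, there is a random matrix with at most $(6/\pi^2+\epsilon)k\ln k$ rows, whose finite entries are integers in $[1,n^{C/\ln k}]$, such that, for each fixed $S$ with $|S|\le k$, the following hold with probability at least $1-2k^{-\delta}$, simultaneously for all $\bx\in X(S)$ and $\|\mathbf{e}\|_\infty\le\eta\le1$:
\begin{itemize}
\item Every optimal solution $\bz$ of~\eqref{eq:sparsest} has support $S$, and $|z_j-x_j|\le2\eta$ for $j\in S$.
\item Algorithm~\ref{alg:greedy} returns an optimal solution.
\end{itemize}
\end{theorem}
\begin{proof}
Take the layered matrix with $\delta$ small enough in~\eqref{eq:rows}, and with
\[
L=\big\lceil(2K\,2^{KB}n^2)^{1/(\tau-1)}\big\rceil .
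\]
Both $B$ and $\tau$ are of order $\ln k$, and $n\ge k$. Hence the entries are at most $6KL\le n^{C/\ln k}$ for a suitable $C$.

Let $y_i=\bigvee_{s\in S}a_{is}$. Call $j\notin S$ \emph{bad} if there are $\tau$ rows in which $y_i$ and $a_{ij}$ are finite and $y_i-a_{ij}$ takes a common value. Condition on the columns in $S$ and on the rows drawn by $j$. There are at most $2KL$ choices of the common value, and at most $2^{KB}$ choices of the $\tau$ draws supplying the entries $a_{ij}$. Each choice prescribes the values of those draws. Thus $j$ is bad with probability at most $2KL\,2^{KB}L^{-\tau}\le n^{-2}$. Together with Lemma~\ref{lem:private}, this shows that, with probability at least $1-k^{-\delta}-1/n$, no column is bad and every $j\in S$ has at least $\tau$ private rows. We assume this event, which does not depend on $\bx$, $\mathbf{e}$ or $\eta$.

Let $j\in S$. We have $b_i\ge a_{ij}+x_j-\eta$ in every row. In a row private to $j$, all other entries from $S$ are at most $a_{ij}-6$, so $b_i\le a_{ij}+x_j+\eta$. Hence $|\hat x_j-x_j|\le\eta$. It follows that $C_j$ contains every row of $I$ in which $j$ attains the maximum in $\bA\boxplus\bx$. In particular, $S$ indexes a cover. Moreover, if $i$ is private to $j$ and $s\in S\setminus\{j\}$, then $i\notin C_s$, because
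\[
a_{is}+\hat x_s\le a_{ij}-5+\eta<a_{ij}-3\eta\le b_i-2\eta .
\]

Now let $j\notin S$. For $i\in C_j$ we have $b_i-a_{ij}\in[\hat x_j,\hat x_j+2\eta]$ and $b_i-y_i\in[-\eta,1+\eta]$. The numbers $y_i-a_{ij}$, for $i\in C_j$, thus differ by at most $1+4\eta<6$. They are multiples of $6$, so they are equal. Since $j$ is not bad, $|C_j|\le\tau-1$.

If $T$ indexes a cover, the private rows of the indices in $S\setminus T$ must be covered by $T\setminus S$. Therefore $\tau|S\setminus T|\le(\tau-1)|T\setminus S|$, and $S$ is the unique minimum cover. So every optimal $\bz$ has support $S$, and $z_j\le\hat x_j+\eta\le x_j+2\eta$ on $S$. In a row $i$ private to $j$, only $j$ can attain the maximum in $\bA\boxplus\bz$, which gives $z_j\ge b_i-\eta-a_{ij}\ge x_j-2\eta$.

Finally, suppose the algorithm has selected a proper subset of $S$. Each remaining index of $S$ covers at least $\tau$ new rows, and each index outside $S$ covers fewer. By induction, the algorithm selects exactly $S$.
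\end{proof}

When $n$ is polynomial in $k$, the finite entries in Theorem~\ref{thm:sparsest} are bounded by a constant. When $k\ln k=o(n)$, Theorem~\ref{thm:threshold}(b) shows that no other matrix or decoder improves the constant $6/\pi^2$.

\section{Recovery of all sparse vectors}
We next require one matrix and one decoder to work for every signal. For $0\le\alpha<1$, let $M_\alpha(n,k)$ be the least number of rows of a matrix for which some decoder makes at most $\alpha k$ errors on every $\bx\in X_k$.

\subsection{Approximate recovery}
In Boolean group testing, a lower bound of order $k\ln(n/k)$ follows by counting outcomes. That argument is unavailable here, since one measurement can name an element of the support. We show instead that a few columns always dominate many others.

\begin{lemma}\textbf{(One domination step)}\label{lem:step}
Let $P$ be a nonempty set of columns, $I$ a nonempty set of rows, and $0<p\le1/4$. There are $s\in P$ and $Q\subseteq I$ with $|Q|\ge p|I|/2$ such that
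\[
P'=\{j\in P:a_{ij}\le a_{is}\text{ for all }i\in Q\}
\]
satisfies $|P'|\ge e^{-3p|Q|}|P|$.
\end{lemma}
\begin{proof}
In each row, at least $p|P|$ elements of $P$ have fewer than $p|P|$ elements of $P$ above them. By averaging, some $s\in P$ has this property in a set $T\subseteq I$ of $t\ge p|I|$ rows. For $j\in P$, let $d_j$ be the number of rows of $T$ in which $j$ is above $s$. The average of $d_j$ is at most $pt$.

Choose $Q$ uniformly among the subsets of $T$ of size $r=\lceil t/2\rceil$. If $d_j\le t/2$, then
\[
\Pr(j\in P')\ge\prod_{l=0}^{r-1}\Big(1-\frac{d_j}{t-l}\Big)\ge\Big(1-\frac{2d_j}t\Big)^r .
\]
The function $d\mapsto(0\vee(1-2d/t))^r$ is convex and nonincreasing. Jensen's inequality gives $\mathbb{E}|P'|\ge(1-2p)^r|P|\ge e^{-3pr}|P|$, so some $Q$ has the required property.
\end{proof}

\begin{proposition}\label{prop:dominate}
Let $\bA\in\Rmax^{m\times n}$ and let $v\ge2+16\ln m$ be real. Some set $V$ with $|V|\le v$ dominates at least $ne^{-48m/v}$ indices.
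\end{proposition}
\begin{proof}
Start with $P=J$, $V=\emptyset$, and $I$ the set of all rows. While $I\ne\emptyset$, apply Lemma~\ref{lem:step} with
\[
p=\frac14\wedge\frac8v\sqrt{\frac m{|I|}},
\]
add $s$ to $V$, replace $P$ by $P'$, and remove $Q$ from $I$. At the end, $V$ dominates every index in $P$.

Each step decreases $\sqrt{|I|}$ by at least $|Q|/(2\sqrt{|I|})$, and the total decrease is $\sqrt m$. If $p<1/4$, the decrease is at least $2\sqrt m/v$, so there are at most $v/2$ such steps. If $p=1/4$, at least one eighth of $I$ is removed, so there are at most $1+8\ln m\le v/2$ such steps. Hence $|V|\le v$. Summing over all steps,
\[
\sum3p|Q|\le\frac{48\sqrt m}{v}\sum\frac{|Q|}{2\sqrt{|I|}}\le\frac{48m}v ,
\]
which gives the bound on the final size of $P$.
\end{proof}

\begin{theorem}\label{thm:uniform}
For each $\alpha\in(0,1)$ there is $C_\alpha$ such that, for $n\ge16$ and $C_\alpha\ln\ln n\le k\le n/2$,
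\[
\frac{1-\alpha}{96}\,k\ln\frac nk\;\le\;M_\alpha(n,k)\;\le\;\frac k\alpha\ln\frac{2en}k+1 .
\]
\end{theorem}
\begin{proof}
The upper bound is a union bound. Let the rows be independent uniformly random orders. For $|S|=k$ and $H\subseteq S$ with $|H|>\alpha k$, all indices of $H$ are hidden in $S$ with probability at most $e^{-\alpha m}$. There are at most $(2en/k)^k$ such pairs. If $\alpha m>k\ln(2en/k)$, some matrix therefore has at most $\alpha k$ hidden indices in every set of size $k$, and hence in every smaller set. Apply Lemma~\ref{lem:basic}(i).

For the lower bound, take a matrix and a decoder attaining $m=M_\alpha(n,k)$. We may assume $m\le k\ln n$. If $C_\alpha$ is large enough, then $v=(1-\alpha)k/2$ satisfies $v\ge2+16\ln m$. Let $V$ be given by Proposition~\ref{prop:dominate}. If $V$ dominated at least $k$ indices, we could choose among them a set $H$ disjoint from $V$ with $|H|=k-|V|>\alpha k$. This contradicts Lemma~\ref{lem:basic}(iii). Hence $ne^{-48m/v}<k$, which rearranges to the lower bound.
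\end{proof}

\subsection{Exact recovery}
By Lemma~\ref{lem:basic}(i) and (iii), $M_0(n,k)$ is the least number of rows for which no set of size at most $k$ has a hidden index. Equivalently, it is the least number of linear orders of $J$ such that each element of each $k$-set is the highest element of that set in some order. This is the quantity introduced by Dushnik~\cite{Dush50}.

\begin{definition}
A binary matrix is a \emph{covering array of strength $t$} if, for every $r\le t$, any $r$ of its columns display all $2^r$ patterns in their rows. Let $\CA(t,d)$ be the least number of rows of such a matrix with $d$ columns.
\end{definition}

The function $\CA(t,d)$ is nondecreasing in $d$, and random matrices give $\CA(t,d)=O(t2^t\ln(2d))$~\cite{KlSp73}. The upper bound in the next theorem is Spencer's~\cite{Spen71}. The lower bound extracts a covering array from an arbitrary family of orders. Its proof adapts the counting of shattered sets that Alon, Hanneke, Holzman and Moran~\cite{AHHM21} used for partial concept classes.

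\begin{theorem}\label{thm:exact}
Let $3\le k\le n$ and $m=M_0(n,k)$. Then
\[
\CA\Big(k-1,\Big\lceil\frac{\log_2n}{m^2}\Big\rceil\Big)\;\le\;m\;\le\;\CA\big(k-1,\lceil\log_2n\rceil\big).
\]
\end{theorem}
\begin{proof}
For the upper bound, represent $J$ by binary strings of length $d=\lceil\log_2n\rceil$, and take a covering array of strength $k-1$ with $d$ columns. Each of its rows defines a lexicographic order: at the first position where two strings differ, the one agreeing with the row is higher. Given $j$ and at most $k-1$ other strings, some row agrees with $j$ at the first position where each of them differs from $j$. In that order, $j$ is above them all.

For the lower bound, fix $m$ orders attaining $M_0(n,k)$. For $j\ne s$, let $W(j,s)$ be the set of rows in which $j$ is above $s$, and let $\mathcal F_j=\{W(j,s):s\ne j\}$. Any $k-1$ or fewer members of $\mathcal F_j$ have a common row. Write $\overline W$ for the complement of a set $W$ of rows. Then $W(s,j)=\overline{W(j,s)}$. No $\mathcal F_j$ contains the empty set or, since $k\ge3$, both a set and its complement.

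Say that $P\subseteq J$ \emph{shatters} a family $\mathcal G$ of sets of rows if, for every choice of $W$ or $\overline W$ for each $W\in\mathcal G$, some $j\in P$ has all the chosen sets in $\mathcal F_j$. The indicator vectors of a shattered family are the columns of a covering array of strength $k-1$. Indeed, a pattern on at most $k-1$ columns corresponds to at most $k-1$ members of one $\mathcal F_j$, and their common row displays that pattern. Let $d$ now denote the largest size of a family shattered by $J$. It remains to prove $n\le2^{m^2d}$.

Let $\sigma(P)$ count the families shattered by $P$. Thus $\sigma(\emptyset)=0$, while every nonempty $P$ shatters the empty family. Put $P_W=\{j\in P:W\in\mathcal F_j\}$. A family shattered by $P_W$ or by $P_{\overline W}$ is shattered by $P$ and does not contain $W$. If $\mathcal G$ is shattered by both, then $P$ also shatters $\mathcal G\cup\{W\}$. Consequently,
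\begin{equation}\label{eq:split}
\sigma(P_W)+\sigma(P_{\overline W})\le\sigma(P).
\end{equation}
For distinct $j,s\in P$ and $W=W(j,s)$, we have $j\in P_W$ and $s\in P_{\overline W}$. By~\eqref{eq:split}, all but at most one element of $P$ therefore lie in some $P_W$ with $\sigma(P_W)\le\sigma(P)/2$.

We claim that $\sigma(P)<2^{r+1}$ implies $|P|\le2^{mr}$, for every integer $r\ge0$. When $r=0$, the sets $P_W$ just mentioned are empty, so $|P|\le1$. When $r\ge1$, induction gives
\[
|P|\le1+(2^m-1)2^{m(r-1)}\le2^{mr}.
\]
Finally, a family shattered by $J$ consists of at most $d$ nonempty sets of rows, so $\sigma(J)\le2^{md}$. The claim with $r=md$ gives $n\le2^{m^2d}$.
\end{proof}

The upper bound also explains the restriction on $k$ in Theorem~\ref{thm:uniform}. For $3\le k\le\frac12\log_2\log_2n$, even exact recovery needs only $o(\ln n)$ measurements.

\section{Applications in order dimension and convex regression}
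Let $\dim(1,t;n)$ be the order dimension of the poset formed by the $1$-element and $t$-element subsets of $J$ under inclusion. For $2\le t<n$, Dushnik's characterization~\cite{Dush50,Kier96} reads $\dim(1,t;n)=M_0(n,t+1)$. Theorem~\ref{thm:exact} shows that lexicographic orders lose nothing in the leading asymptotic constants.

\begin{proposition}\label{prop:dimension}
For every fixed $t\ge2$,
\[
\liminf_{n\to\infty}\frac{\dim(1,t;n)}{\log_2\log_2n}=\liminf_{d\to\infty}\frac{\CA(t,d)}{\log_2d},
\]
and the same equality holds with both lower limits replaced by upper limits.
\end{proposition}
\begin{proof}
Since $M_0(n,t+1)=O(\ln\ln n)$, both column counts $d$ in Theorem~\ref{thm:exact} satisfy $\log_2d\sim\log_2\log_2n$. So the lower and upper limits on the left lie between those on the right. For equality of the lower limits, apply the upper bound with $n=2^d$. For equality of the upper limits, apply the lower bound with $n=2^{d\lceil\ln^3d\rceil}$. For large $d$, it gives $\dim(1,t;n)\ge\CA(t,d)$.
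\end{proof}

\begin{example}
It is known that $\CA(3,d)\ge(3.21-o(1))\log_2d$~\cite{KlSp73,Sloa93}. Proposition~\ref{prop:dimension} gives $\dim(1,3;n)\ge(3.21-o(1))\log_2\log_2n$, whereas the general bound of~\cite{Kier96} has the constant $2$.
\end{example}

Our results also apply to the convex regression model of~\cite{TTM20}. Fix distinct candidate slopes $\mathbf{a}_1,\ldots,\mathbf{a}_n$, each a vertex of their convex hull, and consider
\[
f_{\bx}(\mathbf{u})=\bigvee_{j\in J}(\mathbf{a}_j^\intercal\mathbf{u}+x_j),\qquad\bx\in X_k .
\]
Each term with a finite intercept is the unique maximum on some open set, so $f_{\bx}$ determines $\bx$. The values at fixed sample points $\mathbf{u}_1,\ldots,\mathbf{u}_m$ are max-plus measurements with $a_{ij}=\mathbf{a}_j^\intercal\mathbf{u}_i$. By Theorem~\ref{thm:threshold}(b), no choice of $(1-\epsilon)m^*$ sample points identifies the function given by the random signal with probability bounded away from zero. If the slopes are linearly independent, every real matrix, and in particular every rank matrix, arises from suitable sample points. In that case $m^*$ is the sharp sampling threshold.

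\section{Conclusions and Future Work}
For random sparse signals with a known bounded range, we found the asymptotically optimal trade-off between max-plus measurements and lost entries when $k=o(n)$, and the sharp threshold for exact recovery. The sparsest solution attains that threshold when $k\ln k=o(n)$. For uniform approximate recovery we obtained the order $k\ln(n/k)$ when $C_\alpha\ln\ln n\le k\le n/2$. Uniform exact recovery is not completely settled. For fixed $k\ge4$, we identified its constants with those of covering arrays but did not compute them, and for larger $k$ we did not close the logarithmic gap between the bounds of~\cite{FuKa86} and~\cite{Kier96}. Two further questions are the optimal dependence on $\alpha$ in Theorem~\ref{thm:uniform} and the sharp threshold for matrices whose entries take a prescribed number of values.

\begin{thebibliography}{99}\small
\bibitem{Dono06} D. L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
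\bibitem{CRT06} E. J. Cand\`es, J. Romberg and T. Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 59, 2006.
\bibitem{DoTa09} D. L. Donoho and J. Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol. 22, 2009.
\bibitem{Cuni79} R. Cuninghame-Green, \emph{Minimax Algebra}. Springer, 1979.
\bibitem{Butk10} P. Butkovi\v{c}, \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.
\bibitem{TsMa19} A. Tsiamis and P. Maragos, ``Sparsity in max-plus algebra and systems,'' \emph{Discrete Event Dyn. Syst.}, vol. 29, 2019. arXiv:1801.09850.
\bibitem{TTM20} N. Tsilivis, A. Tsiamis and P. Maragos, ``Sparse approximate solutions to max-plus equations with application to multivariate convex regression,'' arXiv:2011.04468, 2020.
\bibitem{WGV23} H.-P. Wang, R. Gabrys and A. Vardy, ``Tropical group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
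\bibitem{PJA24} V. Paligadu, O. Johnson and M. Aldridge, ``Small error algorithms for tropical group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
\bibitem{MKB24} W. Mirza, N. Karamchandani and N. Balachandran, ``Cascaded group testing,'' in \emph{IEEE Information Theory Workshop}, 2024.
\bibitem{MKJ26} D. McMorrow, N. Karamchandani and S. Jaggi, ``Small-error cascaded group testing,'' preprint, 2026.
\bibitem{Dush50} B. Dushnik, ``Concerning a certain set of arrangements,'' \emph{Proc. Amer. Math. Soc.}, vol. 1, 1950.
\bibitem{Spen71} J. Spencer, ``Minimal scrambling sets of simple orders,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 22, 1971.
\bibitem{FuKa86} Z. F\"uredi and J. Kahn, ``On the dimensions of ordered sets of bounded degree,'' \emph{Order}, vol. 3, 1986.
\bibitem{Kier96} H. A. Kierstead, ``On the order dimension of 1-sets versus $k$-sets,'' \emph{J. Combin. Theory Ser. A}, vol. 73, 1996.
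\bibitem{HoMo99} S. Ho\c{s}ten and W. D. Morris, ``The order dimension of the complete graph,'' \emph{Discrete Math.}, vol. 201, 1999.
\bibitem{Harr60} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, 1960.
\bibitem{Aldr19} M. Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{CGHL21} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, ``Optimal group testing,'' \emph{Combin. Probab. Comput.}, vol. 30, 2021.
\bibitem{BPS22} W. H. Bay, J. Scarlett and E. Price, ``Optimal non-adaptive probabilistic group testing in general sparsity regimes,'' \emph{Inf. Inference}, vol. 11, 2022.
\bibitem{Loul84} R. Loulou, ``Probabilistic behaviour of optimal bin-packing solutions,'' \emph{Oper. Res. Lett.}, vol. 3, 1984.
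\bibitem{CoLu91} E. G. Coffman and G. S. Lueker, \emph{Probabilistic Analysis of Packing and Partitioning Algorithms}. Wiley, 1991.
\bibitem{JAS19} O. Johnson, M. Aldridge and J. Scarlett, ``Performance of group testing algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{KlSp73} D. J. Kleitman and J. Spencer, ``Families of $k$-independent sets,'' \emph{Discrete Math.}, vol. 6, 1973.
\bibitem{AHHM21} N. Alon, S. Hanneke, R. Holzman and S. Moran, ``A theory of PAC learnability of partial concept classes,'' in \emph{Proc. IEEE FOCS}, 2021.
\bibitem{Sloa93} N. J. A. Sloane, ``Covering arrays and intersecting codes,'' \emph{J. Combin. Des.}, vol. 1, 1993.
\end{thebibliography}

\end{document}
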